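# Two solutions, exponentially many networks

Claude

*Autonomous unpublished manuscript*

### On ensembles, samplers and the sharp form of the accuracy-stability trade-off in inverse problems

**Abstract.** A stable reconstruction map cannot recover two images whose difference lies close to the kernel of the sampling operator. A natural response is to compute several reconstructions, with an ensemble or a conditional sampler, and to ask only that one be correct. If $k$ images, and no more, can be pairwise confused, then the argument of Gottschling, Antun, Hansen and Adcock shows that $k$ maps are needed. We determine how far this bound can be improved. (i) For every matrix with $m<2s$ rows, suitably normalized, recovering $s$-sparse vectors takes $2s-m+1$ continuous maps, and a number of $L$-Lipschitz maps that is exponential in $(2s-m)/L^2$. This holds even when $k=2$. (ii) In general, if the Lipschitz constant may exceed the value predicted by the kernel by a factor $L$, then the worst-case success probability of the best stable sampler is $k^{-\Theta(1+m/L^2)}$. (iii) If errors are measured pixelwise, the sharp exponent is $\Theta(1+m/L)$. The extremal examples for (iii) come from locally testable codes.

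**Keywords:** inverse problems, hallucinations, instability, ensembles, list recovery, Lipschitz maps

**Mathematics Subject Classification:** 65J22, 94A12, 68T07, 46B85

## 1 Introduction

Learned methods for image reconstruction are often very accurate, but they can also produce plausible details that are absent from the object being imaged. Gottschling, Antun, Hansen and Adcock [9] traced this behaviour to the kernel of the sampling operator. When two different images have nearly the same measurements, a reconstruction map either gets one of them wrong or has a large Lipschitz constant.

### 1.1 Hallucinations and multiple reconstructions

This argument assumes that a method commits to one image. Ensembles, networks with several output heads and conditional generative models return many. The hope is that the true image is among them, and that their disagreement exposes the unreliable details. Whether uncertainty quantification resolves the difficulties is left open in [9, §6.3].

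The kernel argument gives grounds for optimism. If no three images are mutually confusable, then it does not rule out that two stable networks suffice, one for each explanation of the data. Nor does it rule out a stable sampler that is right half of the time.

### 1.2 This paper: the price of stability for ensembles

We show that both expectations fail by a factor exponential in the number of measurements, already for sparse vectors. The theorems of [9] use one vector in or near the kernel. A large kernel contains a whole sphere of such vectors, and passing to the antipodal point exchanges the two explanations. A stable map cannot choose between them consistently. By concentration of measure, it must therefore miss both on nearly all of the sphere.

We also prove a converse for arbitrary sampling operators and model classes. It identifies the largest possible improvement of the kernel bound, up to a constant in the exponent.

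## 2 Overview of the paper

### 2.1 Problem outline

Let $A\in\mathbb R^{m\times N}$, and let $\mathcal M\subset\mathbb R^N$ be a model class. An *ensemble* $\Psi_1,\dots,\Psi_K:\mathbb R^m\to\mathbb R^N$ *recovers $\mathcal M$ to accuracy $\eta$* if
$$\min_{i}\|\Psi_i(Ax)-x\|\le\eta\qquad\text{for all }x\in\mathcal M.$$
A *sampler* is a random map $\Psi$, such as a generator with a random seed. An ensemble or sampler is called $\lambda$-Lipschitz if each member or realization is $\lambda$-Lipschitz as a function of the measurements.

**Definition 2.1.** Two images are *$\lambda$-confusable* if $\|x-x'\|>\lambda\|A(x-x')\|$. A set is a *$\lambda$-clique* if all its pairs are $\lambda$-confusable, and it is *$\lambda$-free* if none is. The *ambiguity* $\kappa_\lambda(\mathcal M)$ is the largest size of a $\lambda$-clique in $\mathcal M$.

The mechanism behind [9, Theorems 4.1 and 4.5] is that a $\lambda$-Lipschitz map with error at most $\eta$ on both $x$ and $x'$ forces
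$$\|x-x'\|\le\lambda\|A(x-x')\|+2\eta. \tag{2.1}$$
Thus a sufficiently accurate $\lambda$-Lipschitz ensemble needs $\kappa_\lambda(\mathcal M)$ members. We call this the *kernel bound*. If stability is not required, this many maps do suffice, since no measurement has more than $\kappa_\lambda(\mathcal M)$ preimages in $\mathcal M$.

### 2.2 Summary of main results

The following statements are informal. Precise versions are in §4.

**Main result 2.2 (Two solutions may require exponentially many stable maps: Theorems 4.1 and 4.2).** *For Gaussian matrices with $1.6s\le m\le1.9s$ and $2s<N=O(s)$, the $s$-sparse vectors have ambiguity two. Nevertheless, the smallest continuous ensemble has exactly $2s-m+1$ members, and the smallest $L$-Lipschitz ensemble has $\exp(\Theta(m/L^2+\log m))$ members. The lower bounds hold for every matrix of bounded norm.*

**Main result 2.3 (How far the kernel bound can be improved: Theorem 4.3).** *If $\kappa_\lambda(\mathcal M)\le k$, then an $L\lambda$-Lipschitz sampler can recover each image with probability $k^{-C(1+m/L^2)}$. Apart from the value of $C$, this is best possible.*

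**Main result 2.4 (The norm matters: Theorem 4.5).** *For errors in the maximum norm, the sharp exponent is of order $1+m/L$.*

### 2.3 Related work

#### 2.3.1 Accuracy, stability and hallucinations

The theory of [9] has been extended to accuracy bounds for set-valued decoders [10], to necessary and sufficient conditions for hallucinations [13], and to metric spaces [11]. These results rest on pairs of images with similar measurements. In [10, 13] a set-valued output is charged for its worst element. We charge only for its best element, which makes lower bounds harder to obtain.

Ohayon et al. [19, 20] show that deterministic methods with high perceptual quality are unstable, and they argue in favour of stochastic ones. Our results give a limit for the latter. Salmona et al. [22] use isoperimetry in the seed to show that Lipschitz generators put some mass between modes. We assume no regularity in the seed, and find that almost no mass is left near the modes.

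Topological obstructions to choosing representatives of group orbits are studied in [7]. Those bounds concern continuity and do not exceed the size of the group. List sizes for sparse approximation, without stability of the decoders, are studied in [1]. The threshold $3s/2$ in Theorem 4.2 is the real counterpart of the generalized Singleton bound [23]. Ambiguity one is settled by Kirszbraun's theorem, as used in [5, 14, 25]. We know of no earlier sharp bound on stable ensembles for any ambiguity $k\ge2$.

#### 2.3.2 Sources of the techniques

The Euclidean lower bounds use the Borsuk graph [8]. Its large chromatic number and small independent sets are classical, and Theorem 4.1(i) is in the style of the van Kampen–Flores and Lovász–Kneser theorems [17]. The passage from $2$ to $k$ is a lexicographic product, as in [3].

The upper bounds draw on Gaussian rounding [15], majorizing measures [24], ball carving [4] and the telescoping of local growth rates in [18]. The new ingredient is that local clique numbers can take the place of a measure in these arguments. The pixelwise example combines the codes of [6, 21] with the Gromov–Milman argument [12]. Fourier analysis on flat tori and on quotients by codes was used for non-embeddability in [16].

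## 3 Preliminaries

Norms are Euclidean unless stated otherwise, and $c,C$ are positive absolute constants that may change between occurrences. Probabilities of non-measurable events are outer probabilities. A subset of a ball of radius $D$ in a $d$-dimensional normed space contains a $\xi$-net with at most $(1+2D/\xi)^d$ points.

**Lemma 3.1.**

(a) *Every $\lambda$-free set is recovered exactly by one $\lambda$-Lipschitz map. This also holds for the $\ell^\infty$ image norm and any measurement norm.*

(b) *For any norms, if $\kappa_\lambda(S)\le k$ and $\operatorname{diam}AS\le\delta$, then $S$ contains a $\lambda\delta$-net with at most $k$ points.*

*Proof.* (a) On a $\lambda$-free set, $A$ has a $\lambda$-Lipschitz inverse. Extend it by Kirszbraun's theorem, or coordinatewise by McShane's theorem. (b) A subset of $S$ with pairwise distances greater than $\lambda\delta$ is a $\lambda$-clique. Take a maximal such subset. ∎

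The next lemma is a standard form of concentration of measure.

**Lemma 3.2.** *Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and let $0<t\le1$. If $\|u+u'\|\ge t$ for all $u,u'\in U\subset S^{n-1}$, then $\sigma(U)\le e^{-nt^2/8}$.*

*Proof.* We may take $U$ closed. The cone $V=[0,1]\cdot U$ has diameter at most $\sqrt{4-t^2}$. Hence $(V-V)/2$ lies in a ball of radius $\sqrt{1-t^2/4}$. By the Brunn–Minkowski inequality its volume is at least that of $V$. Thus $\sigma(U)\le(1-t^2/4)^{n/2}$. ∎

We use three further published results.

**(LS)** [17] If $n$ closed sets cover $S^{n-1}$, then one of them contains two antipodal points.

**(PR)** [2] There is $c_0\in(0,1]$ such that, for every $n$, some $B\in\mathbb R^{4n\times n}$ satisfies
$$c_0\min_\pm\|u\pm u'\|\le\big\||Bu|-|Bu'|\big\|\le\min_\pm\|u\pm u'\|\qquad\text{for all }u,u'\in\mathbb R^n.$$
Absolute values are taken entrywise.

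**(LTC)** [6, 21] There is $\gamma>0$ such that, for infinitely many $n$, there is a linear code $\mathcal C\subset\mathbb F_2^n$ with dimension and minimum distance at least $\gamma n$, and with the following property. It has a parity-check matrix $H$ with at most $n/\gamma$ rows and at most $1/\gamma$ ones in each row and column, such that $|Hz|\ge\gamma\,d_{\rm Ham}(z,\mathcal C)$ for all $z\in\mathbb F_2^n$. Here $|\cdot|$ is the Hamming weight.

## 4 Main results

All proofs are given in §5.

### 4.1 No free lunch for ensembles, whatever the sampling operator

Let $\Sigma$ be the set of $s$-sparse vectors in the closed unit ball of $\mathbb R^N$.

**Theorem 4.1.** *Let $m<2s<N$ and $n=2s-m$. Let $A\in\mathbb R^{m\times N}$ be any matrix with $\|A\|\le a$.*

(i) *(Continuous ensembles.) A continuous ensemble that recovers $\Sigma$ to accuracy $\eta<1/2$ has at least $n+1$ members.*

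(ii) *(Robust recovery is a rare event.) There is an exchangeable random pair $X,X'\in\Sigma$ with $AX=AX'$ and $\|X-X'\|=1$ such that, for every map $\Psi$ and every $0<\delta\le a/4$,*
$$\mathbb P\Big(\|\Psi(AX+e)-X\|\le\tfrac14\ \text{ for all }\|e\|\le\delta\Big)\le2\sqrt s\,\exp\Big(-\frac{n\delta^2}{2a^2}\Big). \tag{4.1}$$

(iii) *(Stable ensembles.) If $L\ge1/(2a)$, then an $L$-Lipschitz ensemble that recovers $\Sigma$ to accuracy $1/8$ has at least*
$$\frac1{2\sqrt s}\exp\Big(\frac n{128a^2L^2}\Big)$$
*members.*

Part (ii) makes no regularity assumption. Suppose that $\Psi(AX)$ always lies within $1/8$ of $X$ or of $X'$. Then, except with twice the probability in (4.1), a perturbation of norm at most $\delta$ moves the output by more than $1/8$. In [9, Theorem 4.6], instability occurs with positive probability over the noise, near one image. Here a bad perturbation exists at all but an exponentially small fraction of the images.

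### 4.2 The kernel bound does not detect this effect

**Theorem 4.2.** *For all $\alpha>0$ and $R>2$ there is $\lambda_0=\lambda_0(\alpha,R)$ with the following property. Let $2s<N\le Rs$ and $(3/2+\alpha)s\le m<2s$, and let $A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-3e^{-s}$, we have $\|A\|\le3+\sqrt R$ and:*

(i) *(There are only two candidates.) $\kappa_{\lambda_0}(\Sigma)=2$.*

(ii) *(Theorem 4.1(i) is exact.) Some ensemble of $2s-m+1$ continuous maps recovers $\Sigma$ exactly.*

For such a matrix, $X$ and $X'$ are the only $s$-sparse solutions of $Ax=AX$, so they carry the entire posterior distribution. Yet an $L$-Lipschitz sampler lands within $1/8$ of either of them with probability at most $4\sqrt s\exp(-n/(128a^2L^2))$. This follows by applying (4.1), with $\delta=1/(8L)$, to each realization.

### 4.3 The sharp form of the trade-off

**Theorem 4.3.** *Let $m\ge4$, $2\le k\le e^m$ and $L\ge4$.*

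(i) *(Upper bound.) Let $A\in\mathbb R^{m\times N}$ be arbitrary, and suppose that $\kappa_\lambda(\mathcal M)\le k$. For every finite $\mathcal T\subset\mathcal M$ there is an $L\lambda$-Lipschitz sampler with*
$$\mathbb P\big(\Psi(Ax)=x\big)\ge p:=k^{-C(1+m/L^2)}\qquad\text{for all }x\in\mathcal T.$$
*If $A\mathcal M$ lies in a ball of radius $D$, then for every $\eta>0$ an $L\lambda$-Lipschitz ensemble with at most $Cp^{-1}m\log(2+L\lambda D/\eta)$ members recovers $\mathcal M$ to accuracy $\eta$.*

(ii) *(Lower bound.) There is an absolute constant $\lambda_1$ with the following property. For every $A$ with orthonormal rows and $N\ge5m/4$, there are a finite class $\mathcal M$ with $\kappa_{\lambda_1}(\mathcal M)\le k$, a random $X\in\mathcal M$ and an $\eta>0$ such that every $L\lambda_1$-Lipschitz map satisfies*
$$\mathbb P\big(\|\Psi(AX)-X\|\le\eta\big)\le k^{-c(1+m/L^2)}.$$

Part (ii) extends to samplers by averaging, and it forces ensembles to have $k^{c(1+m/L^2)}$ members. The kernel bound can therefore be raised to a power of order $1+m/L^2$. By part (i), it can be raised no further, apart from a factor $m$ and a logarithm. The factor $m$ is necessary by Theorems 4.1(i) and 4.2(i). In particular, success probability $k^{-O(1)}$ can be guaranteed precisely when one concedes a factor of order $\sqrt m$ in stability.

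The accuracy $\eta$ in part (ii) depends on $k$, $L$ and $m$, because the construction uses about $\log k$ scales. For $k=2$, sparse vectors already attain the exponent at constant accuracy.

**Corollary 4.4.** *On the event of Theorem 4.2, suppose also that $m\le(2-\alpha)s$, that $L\ge4\lambda_0$ and that $s$ is large. Then the smallest $L$-Lipschitz ensemble that recovers $\Sigma$ to accuracy $1/8$ has size $\exp(\Theta(m/L^2+\log m))$. The constants depend only on $\alpha$ and $R$.*

### 4.4 Pixelwise errors are more expensive

Hallucinations are often local, which suggests measuring errors in the maximum norm. Inequality (2.1) is the same in all norms, but its sharp form is not.

**Theorem 4.5.** *Let the image norm be $\ell^\infty$, and let $k\ge2$ and $L\ge128$.*

(i) *(Upper bound.) For any measurement norm, any $A$ and any finite $\mathcal T$ with $\kappa_\lambda(\mathcal T)\le k$, some $L\lambda$-Lipschitz sampler recovers each $x\in\mathcal T$ exactly with probability at least $k^{-C(1+m/L)}$.*

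(ii) *(Lower bound.) Let the measurement norm be Euclidean. There are an absolute constant $\lambda_2$ and an infinite set of values of $m$, independent of $k$ and $L$, for which the following holds. There are a coordinate projection $A:\mathbb R^N\to\mathbb R^m$, a finite class $\mathcal M$ with $\kappa_{\lambda_2}(\mathcal M)\le k$, a random $X\in\mathcal M$ and an $\eta>0$ such that every $L\lambda_2$-Lipschitz map satisfies*
$$\mathbb P\big(\|\Psi(AX)-X\|_\infty\le\eta\big)\le k^{-c(1+m/L)}.$$

The factor that must be conceded thus rises from $\sqrt m$ to $m$. The example in (ii) has at least exponentially many pixels in terms of $m$. It shows what can hold uniformly in $N$, and is not intended as an imaging model.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 4.1

For a sign vector $\varepsilon$, let $x_\varepsilon(v)$ keep the entries of $v$ with $\varepsilon_iv_i>0$ and set the others to zero. This map is $1$-Lipschitz, does not increase norms, and satisfies
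$$x_\varepsilon(v)-x_\varepsilon(-v)=v. \tag{5.1}$$
In particular, $Ax_\varepsilon(v)=Ax_\varepsilon(-v)$ for $v\in\ker A$. Call $v$ *balanced* if both $x_\varepsilon(v)$ and $x_\varepsilon(-v)$ are $s$-sparse.

(i) Choose an $(n+1)$-dimensional subspace $E\subset\ker A$ supported on $2s+1$ coordinates. Let $I$ be the set of coordinates that do not vanish identically on $E$. Pick $u\in E$ with $u_i\ne0$ for all $i\in I$, and set $\varepsilon_i=\operatorname{sign}u_i$ on $I$.

For $z$ in the unit sphere $S^{n-1}$ of $E\cap u^\perp$, let $\mu(z)$ be the median of $(z_i/u_i)_{i\in I}$. If $|I|$ is even, take the mean of the two middle values. Then
$$v(z)=\frac{z-\mu(z)u}{\|z-\mu(z)u\|}$$
is continuous and odd. It is balanced, since at most $\lfloor|I|/2\rfloor\le s$ ratios lie strictly on either side of the median.

Write $x(z)=x_\varepsilon(v(z))\in\Sigma$. The closed sets $\{z:\|\Psi_i(Ax(z))-x(z)\|\le\eta\}$ cover $S^{n-1}$. By (5.1) and $\eta<1/2$, none contains two antipodal points. By (LS), there are at least $n+1$ of them.

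(ii) Now let $E\subset\ker A$ be $n$-dimensional and supported on $2s$ coordinates, and let $\sigma$ be the uniform measure on its unit sphere. For fixed $v\in E$ and uniformly random $\varepsilon$, the vector $v$ is balanced with probability at least $\binom{2s}s4^{-s}\ge1/(2\sqrt s)$. We may therefore fix $\varepsilon$ so that the balanced set has measure at least $1/(2\sqrt s)$. This set is symmetric. Draw $V$ uniformly from it, write $x=x_\varepsilon$, and put $X=x(V)$ and $X'=x(-V)$.

Let $U$ consist of the unit vectors $v\in E$ such that $\|\Psi(Ax(v)+e)-x(v)\|\le1/4$ for all $\|e\|\le\delta$. Suppose that $u,u'\in U$ and $\|u+u'\|<2\delta/a\le1/2$. Then
$$\|Ax(u)-Ax(u')\|=\|A(x(-u)-x(u'))\|\le2\delta.$$
Evaluating $\Psi$ at the midpoint of these two measurements gives $\|x(u)-x(u')\|\le1/2$. Hence
$$1=\|x(u)-x(-u)\|\le\tfrac12+\|u+u'\|<1,$$
a contradiction. Lemma 3.2 now gives $\sigma(U)\le\exp(-n\delta^2/(2a^2))$. Conditioning on the balanced set yields (4.1).

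(iii) An $L$-Lipschitz map with error at most $1/8$ at $X$ satisfies the event in (4.1) with $\delta=1/(8L)$. Take a union bound over the members. ∎

### 5.2 Proof of Theorem 4.2

Put $a=3+\sqrt R$. The standard bound $\mathbb P(\|A\|>1+\sqrt{N/m}+t/\sqrt m)\le e^{-t^2/2}$ gives $\mathbb P(\|A\|>a)\le e^{-s}$.

**A net estimate.** Let $q\in\{1,2\}$ and $0<\tau\le1$. Let $\mathcal Q$ be a set of $N\times q$ matrices with Frobenius norm at most $2$ and least singular value at least $\tau$. Suppose that $\mathcal Q$ lies in a union of at most $8^N$ subspaces of dimension at most $3qs/2$.

For fixed $Z\in\mathcal Q$, the variable $\|AZ\|_F^2$ dominates $\tau^2\chi^2_{qm}/m$. Since $\mathbb P(\chi_d^2\le t^2d)\le(\sqrt e\,t)^d$, we have $\mathbb P(\|AZ\|_F\le2b)\le(4b/\tau)^{qm}$. Taking a $(b/a)$-net of $\mathcal Q$, we obtain for $0<b\le1$
$$\mathbb P\big(\|A\|\le a\text{ and }\|AZ\|_F\le b\text{ for some }Z\in\mathcal Q\big)\le8^N\Big(\frac{5a}b\Big)^{3qs/2}\Big(\frac{4b}\tau\Big)^{qm}.$$
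The right side is at most $\big(8^R(5a)^3(4/\tau)^4b^\alpha\big)^s$. This is at most $e^{-s}$ for a suitable $b=b(\alpha,R,\tau)$.

We apply this estimate twice. With probability at least $1-3e^{-s}$, we have $\|A\|\le a$ and the following, where $b_1,b_2\in(0,1]$ depend only on $\alpha$ and $R$.

(A) $\|Az\|\ge b_1\|z\|$ for every $z$ with at most $3s/2$ nonzero entries.

(B) Put $\zeta=b_1/(4a)$. If $x_1,x_2,x_3$ are $s$-sparse, and $Z=[x_1-x_3,\ x_2-x_3]$ has $\|Z\|_F\le2$ and least singular value at least $\zeta^2/4$, then $\|AZ\|_F>b_2$.

By (A), a unit vector $u$ within distance $\zeta$ of a $(3s/2)$-sparse vector satisfies
$$\|Au\|\ge b_1(1-\zeta)-a\zeta\ge b_1/2. \tag{5.2}$$

**Proof of (i).** Let $\lambda_0=2/\min(b_1,b_2)$, and suppose that three $s$-sparse vectors form a $\lambda_0$-clique. Relabel and rescale them so that
$$1=\|x_1-x_3\|\ge\|x_1-x_2\|\ge\|x_2-x_3\|.$$
Write $u=x_1-x_3$ and $v=x_2-x_3=tu+v^\perp$, where $v^\perp\perp u$. The ordering gives $0\le t\le1/2$.

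Since $\|A[u,v]\|_F<b_2$, the least singular value of $[u,v]$ is below $\zeta^2/4$, by (B). The product of the two singular values is $\|v^\perp\|$, so $\|v^\perp\|\le\zeta^2/2$. Also $\|Au\|<b_1/2$. We contradict (5.2) by showing that $u$ is within $\zeta$ of a $(3s/2)$-sparse vector. Let $S_j$ be the support of $x_j$.

Suppose first that $t\ge\zeta/2$. At most $3s/2$ coordinates belong to two or more of the supports. On every other coordinate, the identity $v^\perp=x_2-tx_1-(1-t)x_3$ gives $|u_i|\le|v_i^\perp|/t$. These entries of $u$ thus have norm at most $\zeta$.

Suppose instead that $t<\zeta/2$, so that $\|v\|\le\zeta$. Since $x_2$ and $x_3$ are confusable, (A) gives $|S_2\cup S_3|>3s/2$, and hence $|S_2\cap S_3|<s/2$. Outside $S_1\cup(S_2\cap S_3)$ we have $|u_i|\le|v_i|$. These entries again have norm at most $\zeta$.

Therefore $\kappa_{\lambda_0}(\Sigma)\le2$. The pair $X,X'$ of Theorem 4.1 gives equality.

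**Proof of (ii).** Almost surely there is $B\in\mathbb R^{n\times N}$, with $n=2s-m$, such that no nonzero $2s$-sparse vector lies in $\ker A\cap\ker B$. An independent Gaussian matrix works. Let $f_0,\dots,f_n\in\mathbb R^n$ be the vertices of a simplex with $0$ in its interior.

By (i), each $x\in\Sigma$ has at most one *twin*, meaning an $x'\in\Sigma\setminus\{x\}$ with $Ax'=Ax$. Define
$$D_i=\{x\in\Sigma:\ x\text{ has a twin }x'\text{ and }\langle f_i,B(x-x')\rangle\le0\}.$$
Each $D_i$ contains at least one member of every pair of twins.

If $x$ has a twin $x'$, then $B(x-x')\ne0$, so $\langle f_i,B(x-x')\rangle>0$ for some $i$. We claim that $\operatorname{dist}(x,D_i)>0$. Otherwise there are $x_l\in D_i$ tending to $x$. Along a subsequence their twins $x_l'$ converge, and the limit must be $x$ or $x'$. The limit $x'$ contradicts the choice of $i$. The limit $x$ makes $\{x_l,x_l',x'\}$ a $\lambda_0$-clique for large $l$, contradicting (i).

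The compact sets
$$U_i=\{x\in\Sigma:\operatorname{dist}(x,D_i)=\max_j\operatorname{dist}(x,D_j)\}$$
cover $\Sigma$. If $U_i$ contained two twins, the claim would put both at positive distance from $D_i$, which is impossible. So $A$ is injective on $U_i$, and its inverse there is continuous. Tietze's theorem extends this inverse to $\mathbb R^m$. ∎

### 5.3 Proofs of Theorems 4.3(i) and 4.5(i)

Replace $A$ by $\lambda A$, so that $\lambda=1$. By Lemma 3.1(a), it suffices to construct a random $L$-free subset of $\mathcal T$ that contains each point with the stated probability. We remove confusable pairs one scale at a time. The difficulty is that the number of scales is unbounded, so the total loss must be controlled by $k$ alone.

#### Local ambiguity

This step holds for any norms. Let $\rho(x,z)=\max\{\|x-z\|,\|A(x-z)\|\}$, and define
$$w_t(x)=\kappa_1\big(\{z\in\mathcal T:\rho(x,z)\le t\}\big)\in[1,k].$$
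These weights are nondecreasing in $t$. They are also superadditive. If $\|z_i-z_j\|>\|A(z_i-z_j)\|+4t$ for $i\ne j$, and $\rho(z_i,x)\le t'-t$ for all $i$, then
$$\sum_iw_t(z_i)\le w_{t'}(x). \tag{5.3}$$
Indeed, points in different balls of $\rho$-radius $t$ around the $z_i$ are $1$-confusable, so cliques in these balls combine into one clique.

Scales $r$ will range over the powers of two. For integers $i<j$, telescoping gives
$$\prod_r\frac{w_{2^jr}(x)}{w_{2^ir}(x)}\le k^{j-i}. \tag{5.4}$$

Call $x,z\in\mathcal T$ *rivals at scale $r$* if they are $L$-confusable and $r\le\|x-z\|<2r$. By (5.3), rivals satisfy
$$w_{r/32}(x)+w_{r/32}(z)\le\min\{w_{4r}(x),w_{4r}(z)\}. \tag{5.5}$$
Put $\theta_r(x)=w_{r/32}(x)/w_{4r}(x)$, and call $x$ *dominant at scale $r$* if $\theta_r(x)>1/2$. By (5.5), two rivals are never both dominant. By (5.4),
$$\prod_r\theta_r(x)\ge k^{-7},\quad\text{so }x\text{ is non-dominant at no more than }7\log_2k\text{ scales.} \tag{5.6}$$

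We also use *greedy nets*. Given a finite weighted set and a separation $\xi$, scan the points in order of decreasing weight. Keep a point if it is at distance greater than $\xi$ from all points kept so far. Each $z$ then has a net point $\pi(z)$ within distance $\xi$ whose weight is at least that of $z$.

#### The Euclidean case

Set
$$\beta=1+\frac{\sqrt m}L,\qquad h_r(x)=\sum_{i\ge0}2^{-i}\sqrt{\log\frac{w_{8r}(x)}{w_{2^{-i}r}(x)}}.$$
The Cauchy–Schwarz inequality and (5.4) give
$$\sum_rh_r(x)^2\le2\sum_{i\ge0}2^{-i}(i+3)\log k=16\log k. \tag{5.7}$$
In the next three lemmas we rescale $\mathcal T$ so that $r=1$, and omit $r$ from the notation.

**Lemma 5.1.** *Let $P$ be the set of rivals of $x$. Let $(G_z)_{z\in P}$ be a centred Gaussian process with $\mathbb EG_z^2\le1$ and $\mathbb E(G_z-G_{z'})^2\le\|z-z'\|^2$. There is an absolute constant $C_1$ such that, for each $u\ge0$, with probability at least $1-e^{-u^2}$,*
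$$G_z\le C_1\big(h(z)+\beta+u\big)\qquad\text{for all }z\in P.$$

*Proof.* Let $\ell=\lfloor\log_2(L/4)\rfloor\ge0$. Then $\operatorname{diam}AP\le4/L\le2^{-\ell}<8/L$. For each $i\ge0$ we construct a set $P_i\subset P$, a map $\pi_i:P\to P_i$ with $\|z-\pi_iz\|\le5\cdot2^{-i}$, and positive weights $p_i$ on $P_i$ with sum at most one.

For $i\le\ell$, take the greedy net with weights $w_{2^{-i}}$ and separation $5\cdot2^{-i}$. Put $p_i(z)=w_{2^{-i}}(z)/w_4(x)$. These numbers sum to at most one by (5.3). Since $w_4(x)\le w_8(z)$ for $z\in P$,
$$\log\frac1{p_i(\pi_iz)}\le\log\frac{w_8(z)}{w_{2^{-i}}(z)}. \tag{5.8}$$

For $i>\ell$, cover $AP$ by at most $5^{(i-\ell)m}$ balls of radius $2^{-i}$. Apply Lemma 3.1(b) to the preimage in $P$ of each ball. This gives a $2\cdot2^{-i}$-net $P_i$ with at most $k5^{(i-\ell)m}$ points. Let $p_i$ be uniform on it. As $k\le e^m$,
$$\log\frac1{p_i(\pi_iz)}\le3(i-\ell)m. \tag{5.9}$$

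For $i\ge1$ and each pair $(z,z')\in P_i\times P_{i-1}$ with $\|z-z'\|\le15\cdot2^{-i}$, the inequality
$$G_z-G_{z'}\le15\cdot2^{-i}\sqrt{2\Big(\log\frac1{p_i(z)p_{i-1}(z')}+i+1+u^2\Big)}$$
fails with probability at most $p_i(z)p_{i-1}(z')e^{-i-1-u^2}$. For $z\in P_0$, the inequality $G_z\le\sqrt{2(\log(1/p_0(z))+1+u^2)}$ fails with probability at most $p_0(z)e^{-1-u^2}$. All these inequalities therefore hold together with probability at least $1-e^{-u^2}$.

Since $P$ is finite, $\pi_iz=z$ for large $i$. Summing along the chain $\pi_0z,\pi_1z,\dots$ gives
$$G_z\le C\sum_{i\ge0}2^{-i}\Big(\sqrt{\log(1/p_i(\pi_iz))}+\sqrt{i+1}+u\Big).$$
By (5.8) and (5.9), this is at most $C(h(z)+2^{-\ell}\sqrt m+1+u)$. ∎

**Lemma 5.2.** *There is a random set $U\subset\mathcal T$ containing no pair of rivals such that*
$$\mathbb P(x\in U)\ge\begin{cases}\theta(x)&\text{if }x\text{ is dominant},\\ \exp\big(-C(h(x)^2+\beta^2)\big)&\text{otherwise.}\end{cases}$$

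*Proof.* Let $Z$ be the centred Gaussian process on $\mathcal T$ with covariance $\exp(-\|x-z\|^2/2)$. It satisfies the variance conditions of Lemma 5.1. Put $\tau(x)=34C_1(h(x)+\beta)$. Give $x$ the score $0$ if it is dominant, and the score $Z_x-\tau(x)$ otherwise. Let $U$ consist of the points whose score is strictly larger than the scores of all their rivals. Then $U$ contains no pair of rivals, and it contains every point that has no rival.

Let $x$ be dominant and have a rival. Then $\theta(x)<1$ by (5.5), and we put $u=\sqrt{-\log(1-\theta(x))}$. Each rival $z$ is non-dominant, and (5.5) gives
$$w_{1/32}(z)\le(1-\theta(x))\,w_4(x)\le(1-\theta(x))\,w_8(z).$$
The term $i=5$ in the definition of $h(z)$ thus shows that $u\le32h(z)$. By Lemma 5.1, with probability at least $1-e^{-u^2}=\theta(x)$, every rival satisfies $Z_z\le C_1(33h(z)+\beta)<\tau(z)$. All rivals then have negative scores, so $x\in U$.

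Now let $x$ be non-dominant. For each rival write $Z_z=\varrho_zZ_x+G_z$, where $\varrho_z=e^{-\|x-z\|^2/2}\le2/3$. The process $G$ is independent of $Z_x$. It is an orthogonal projection of $Z$ in $L^2$, so it also satisfies the variance conditions. By Lemma 5.1 with $u=1$, we have $G_z\le\tau(z)$ for all rivals with probability at least $1/2$.

Suppose that, in addition, $Z_x>3\tau(x)$. Then $x$ has score greater than $2Z_x/3$, while each rival has score at most $2Z_x/3$. Hence
$$\mathbb P(x\in U)\ge\tfrac12\,\mathbb P\big(Z_x>3\tau(x)\big)\ge c\,e^{-9\tau(x)^2}.$$
Since $\beta\ge1$, this is the required bound. ∎

*Proof of Theorem 4.3(i).* Apply Lemma 5.2 independently at each of the finitely many scales that have rivals, and intersect the resulting sets. Every $L$-confusable pair is a pair of rivals at some scale, so the intersection is $L$-free. By (5.6) and (5.7), it contains a given $x$ with probability at least
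$$k^{-7}\exp\big(-C(16\log k+7\beta^2\log_2k)\big)\ge k^{-C(1+m/L^2)}.$$

For the ensemble, let $\xi=\eta/(4L)$. Cover $A\mathcal M$ by balls of radius $\xi$, and apply Lemma 3.1(b) to their preimages. This gives a finite $\mathcal T\subset\mathcal M$ such that each $x\in\mathcal M$ has some $z\in\mathcal T$ with $\rho(x,z)\le2\xi$. In the original normalization, $|\mathcal T|\le k(1+8L\lambda D/\eta)^m$.

An $L$-Lipschitz map that is exact at $z$ has error at most $2\xi(1+L)\le\eta$ at $x$. Finally, if $K>p^{-1}\log|\mathcal T|$, then $K$ independent draws of the sampler recover all of $\mathcal T$ with positive probability. ∎

*Proof of Corollary 4.4.* For the lower bound, take the geometric mean of the bounds in Theorem 4.1(i) and (iii), and use $n\ge\alpha s$. For the upper bound, apply Theorem 4.3(i) with $k=2$, $\lambda=\lambda_0$ and $\min\{L/\lambda_0,4\sqrt m\}$ in place of $L$. ∎

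#### Arbitrary norms

**Lemma 5.3.** *For any norms and $L\ge128$, there is a random $U\subset\mathcal T$ containing no pair of rivals such that $\mathbb P(x\in U)\ge\theta(x)$ for dominant $x$, and $\mathbb P(x\in U)\ge\theta(x)e^{-Cm/L}$ for all other $x$.*

*Proof.* Draw an infinite sequence of independent uniform centres from a ball containing the unit neighbourhood of $A\mathcal T$. Assign $x$ to the first centre within distance $1/32$ of $Ax$. This partitions $\mathcal T$ into cells whose images under $A$ have diameter at most $1/16$.

Call $x$ *padded* if the first centre within distance $1/32+2/L$ of $Ax$ is within distance $1/32-2/L$ of $Ax$. This has probability
$$\Big(\frac{1-64/L}{1+64/L}\Big)^m\ge e^{-Cm/L}.$$
All rivals of a padded point lie in its cell.

In each cell, take the greedy net with weights $w_{1/32}$ and separation $1/4$. Give each net point $z$ an independent exponential clock of rate $w_{1/32}(z)$. Say that $x$ *wins* if the clock of $\pi(x)$ rings first among the net points of its cell within distance $3$ of $x$. By (5.3), these clocks have total rate at most $w_4(x)$. Conditionally on the centres, $x$ therefore wins with probability at least $\theta(x)$.

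Let $U$ consist of the winners that are dominant or padded. It has the stated inclusion probabilities. If two rivals $x,z$ were in $U$, then one would be non-dominant and hence padded. They would thus share a cell. The points $\pi(x)$ and $\pi(z)$ are distinct, and both are within distance $3$ of $x$ and of $z$. So $x$ and $z$ cannot both win. ∎

*Proof of Theorem 4.5(i).* Intersect independent sets from Lemma 5.3 over the scales that have rivals. By (5.6), each point survives with probability at least $k^{-7}\exp(-7C(m/L)\log_2k)$. Now apply Lemma 3.1(a). ∎

### 5.4 Proofs of Theorems 4.3(ii) and 4.5(ii)

Both examples come from one construction. Let $(\Omega,d)$ be a compact metric space with an isometric involution $\omega\mapsto\bar\omega$ and an invariant probability measure $\sigma$. Put $d_*(\omega,\omega')=\min\{d(\omega,\omega'),d(\bar\omega,\omega')\}$. Suppose that $\Phi:\Omega\to\mathbb R^m$ and $c_0\in(0,1]$ satisfy, for all $\omega$ and $\omega'$,
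$$d(\omega,\bar\omega)=1,\qquad\operatorname{diam}\Omega\le\frac1{c_0},\qquad c_0\,d_*(\omega,\omega')\le\|\Phi(\omega)-\Phi(\omega')\|_2\le d_*(\omega,\omega'). \tag{5.10}$$

**Lemma 5.4.** *Let $\Lambda\ge1$, and suppose that $\sigma(U)\le q$ whenever $d(U,\bar U)\ge1/(4\Lambda)$. Let $\iota$ embed a finite $1/(8\Lambda)$-net $\Omega_0\subset\Omega$ isometrically into $\mathbb R^{N-m}$, with either the $\ell^2$ or the $\ell^\infty$ norm. Give $\mathbb R^N$ the same type of norm, and let $A$ be the projection onto the first $m$ coordinates.*

*Then for each $j\ge1$ there are a finite $\mathcal M$ with $\kappa_{12/c_0^2}(\mathcal M)\le2^j$, a random $X\in\mathcal M$ and an $\eta>0$ such that every $\Lambda$-Lipschitz map satisfies $\mathbb P(\|\Psi(AX)-X\|\le\eta)\le q^j$.*

*Proof.* For $\omega\in\Omega_0$ let $x(\omega)=(\Phi(\omega),\iota(\omega))$, and let $\mathcal M_0$ be the set of these images. In either norm,
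$$d(\omega,\omega')\le\|x(\omega)-x(\omega')\|\le2d(\omega,\omega').$$
Let $\mu_0$ be the measure on $\mathcal M_0$ obtained from $\sigma$ by rounding to the nearest net point.

*Cliques in $\mathcal M_0$.* Put $\lambda=6/c_0^2$. If $x(\omega)$ and $x(\omega')$ are $\lambda$-confusable, then $d_*(\omega,\omega')<c_0d(\omega,\omega')/3$. This forces $d(\bar\omega,\omega')<1/3$. A clique of size three would give
$$1=d(\omega_1,\bar\omega_1)\le d(\omega_1,\bar\omega_3)+d(\bar\omega_3,\omega_2)+d(\omega_2,\bar\omega_1)<1.$$
Hence $\kappa_\lambda(\mathcal M_0)\le2$.

*Free sets in $\mathcal M_0$.* Points of a $\Lambda$-free set satisfy $d(\omega,\omega')\le\Lambda d(\bar\omega,\omega')$. Since $1\le d(\omega,\omega')+d(\bar\omega,\omega')$, this gives $d(\bar\omega,\omega')\ge1/(2\Lambda)$. The preimage $U$ of the set under rounding thus has $d(U,\bar U)\ge1/(4\Lambda)$. So the set has $\mu_0$-measure at most $q$.

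*Amplification.* For a word $z\in\mathcal M_0^j$ put $F(z)=\sum_{i=1}^jt^iz_i$. Let $\mathcal M$ be the range of $F$, and let $X$ have the image of $\mu_0^{\otimes j}$ as its law. If $z$ and $z'$ first differ at position $i$, then $t^{-i}(F(z)-F(z'))\to z_i-z_i'\ne0$ as $t\to0$. There are finitely many pairs of words, so we can fix $t>0$ such that $F$ is injective and:

- if $z_i,z_i'$ are not $\lambda$-confusable, then $F(z),F(z')$ are not $2\lambda$-confusable;
- if $z_i,z_i'$ are $\Lambda$-confusable, then so are $F(z),F(z')$.

In a $2\lambda$-clique of $\mathcal M$, each prefix has at most two possible next letters. The clique therefore has at most $2^j$ elements. In a $\Lambda$-free subset of $\mathcal M$, the possible next letters after each prefix form a $\Lambda$-free subset of $\mathcal M_0$. The subset therefore has probability at most $q^j$.

Finally, choose $2\eta$ smaller than every positive value of $\|x-x'\|-\Lambda\|A(x-x')\|$ on $\mathcal M$. By (2.1), the images that a $\Lambda$-Lipschitz map recovers to accuracy $\eta$ form a $\Lambda$-free set. ∎

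Since $U$ and $\bar U$ are disjoint, $q$ can always be taken at most $1/2$. We will use $j=\lfloor\log_2k\rfloor\ge\frac12\log_2k$.

*Proof of Theorem 4.3(ii).* After an orthogonal change of image coordinates, $A$ is the projection onto the first $m$ coordinates. Let $n=\lfloor m/4\rfloor\le N-m$. Take $\Omega$ to be the sphere of radius $1/2$ in $\mathbb R^n$, with $\bar\omega=-\omega$ and with $\iota$ the inclusion. By (PR), the map $\Phi(\omega)=|B\omega|$, padded with zeros, satisfies (5.10).

Put $\lambda_1=12/c_0^2$ and $\Lambda=L\lambda_1$. Lemma 3.2 allows
$$q=\min\{1/2,\ e^{-n/(32\Lambda^2)}\}\le e^{-c(1+m/L^2)},$$
and Lemma 5.4 completes the proof. ∎

*Proof of Theorem 4.5(ii).* We need a space in which a set at distance $t$ from its image under the involution has measure $O(e^{-cmt})$. The sphere gives only $e^{-cmt^2}$.

*The torus.* Let $\mathcal C$ and $H$ be as in (LTC). Since $|\mathcal C^\perp|\le2^{(1-\gamma)n}$, Hamming balls of a sufficiently small linear radius around $\mathcal C^\perp$ do not cover $\mathbb F_2^n$. After decreasing $\gamma$, we can therefore choose $\nu$ with $d_{\rm Ham}(\nu,\mathcal C^\perp)\ge\gamma n$. Define the lattices
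$$\Gamma=\{z\in\mathbb Z^n:z\bmod2\in\mathcal C\},\qquad\Gamma'=\{z\in\Gamma:\langle\nu,z\rangle\text{ is even}\}.$$
Then $2\mathbb Z^n\subset\Gamma'$, and $\Gamma'$ has index two in $\Gamma$.

Fix $z_0\in\Gamma\setminus\Gamma'$. Let $\Omega=\mathbb R^n/\Gamma'$, with Haar measure $\sigma$, flat distance $\operatorname{dist}$ and involution $\bar\omega=\omega+z_0$. Each element of $z_0+\Gamma'$ reduces to a nonzero codeword. Hence $\delta:=\operatorname{dist}(\omega,\bar\omega)\ge\sqrt{\gamma n}$, while the flat diameter of $\Omega$ is at most $\sqrt n$. We put $d=\operatorname{dist}/\delta$.

*The measurements.* Regard $H$ as a real $0$–$1$ matrix, so that $\|H\|\le1/\gamma$. Define, entrywise,
$$\Phi_0(\omega)=\big(e^{2\pi\mathrm i\omega},\ e^{\pi\mathrm iH\omega}\big).$$
This map takes values in a real space of dimension $m$, where $2n\le m\le Cn$. It is $\Gamma$-periodic and $C$-Lipschitz. Thus $\Delta:=\|\Phi_0(\omega)-\Phi_0(\omega')\|_2$ is at most $C\operatorname{dist}(\omega-\omega',\Gamma)$.

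For the reverse inequality, write $\omega-\omega'=z+\xi$ with $z\in\mathbb Z^n$ and $\|\xi\|_\infty\le1/2$. The two blocks of $\Phi_0$ give
$$\Delta\ge4\|\xi\|_2,\qquad\Delta\ge2\sqrt{|Hz\bmod2|}-\pi\|H\xi\|_2.$$
Local testability then yields
$$\operatorname{dist}(\omega-\omega',\Gamma)\le\|\xi\|_2+\sqrt{d_{\rm Ham}(z\bmod2,\mathcal C)}\le\|\xi\|_2+\sqrt{|Hz\bmod2|/\gamma}\le C\Delta.$$
Since $\operatorname{dist}(\omega-\omega',\Gamma)=\delta\,d_*(\omega,\omega')$, the map $\Phi=\Phi_0/(C\delta)$ satisfies (5.10) with an absolute constant $c_0$.

*Concentration.* Let $f$ be Lipschitz on $\Omega$ with $f(\bar\omega)=-f(\omega)$. Then $f(\omega+z)=(-1)^{\langle\nu,z\rangle}f(\omega)$ for all $z\in\Gamma$. Expand $f$ on $\mathbb R^n/2\mathbb Z^n$ in the characters $e^{\pi\mathrm i\langle l,\omega\rangle}$, $l\in\mathbb Z^n$. Only frequencies with $l\bmod2\in\nu+\mathcal C^\perp$ occur, and these satisfy $\|l\|_2^2\ge\gamma n$. With $b^2=\pi^2\gamma n/2$, Parseval's identity gives
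$$\int\|\nabla f\|_2^2\,d\sigma\ge2b^2\int f^2\,d\sigma. \tag{5.11}$$

Suppose that $U$ is nonempty and $d(U,\bar U)\ge t$. Set
$$g(\omega)=\big(t\delta/2-\operatorname{dist}(\omega,U)\big)_+-\big(t\delta/2-\operatorname{dist}(\omega,\bar U)\big)_+.$$
Then $g(\bar\omega)=-g(\omega)$. The two terms are never positive together, so $\|\nabla g\|_2\le1$ almost everywhere.

The function $f=\sinh(bg)$ thus satisfies $\|\nabla f\|_2^2\le b^2(1+f^2)$, and (5.11) gives $\int f^2\,d\sigma\le1$. On $U$ we have $1+f^2=\cosh^2(bt\delta/2)\ge e^{bt\delta}/4$. Therefore
$$\sigma(U)\le8e^{-bt\delta}\le8e^{-2\gamma nt}.$$

*Conclusion.* Any finite net $\Omega_0$ embeds isometrically in $\ell^\infty$ by $\iota(\omega)=(d(\omega,\omega'))_{\omega'\in\Omega_0}$. Put $\lambda_2=12/c_0^2$ and $\Lambda=L\lambda_2$. Lemma 5.4 applies with
$$q=\min\{1/2,\ 8e^{-\gamma n/(2\Lambda)}\}\le e^{-c(1+m/L)},$$
which proves the theorem. ∎

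## 6 Conclusions and prospects

For a single map in Euclidean norms, confusable pairs are the only obstruction to exact and stable recovery. For several maps, the number of mutually confusable images can underestimate the cost exponentially. It must be raised to a power of order $1+m/L^2$, or $1+m/L$ for pixelwise errors. A small number of plausible solutions is therefore no guarantee that a stable ensemble or sampler will find any of them.

Our lower bounds use image distributions adapted to $A$, and they require each member of an ensemble to be stable on its own. They do not apply to methods that are stable only as unordered sets, or only in distribution. Indeed, in (5.10) the unordered pair $\{\omega,\bar\omega\}$ is a Lipschitz function of the measurements in the Hausdorff distance. This suggests computing a stable representation of the whole solution set, and extracting individual images only in a final, discontinuous step. It would be useful to know which such representations can be learned.

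## References

[1] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, A. Rudra. Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190.

[2] A. S. Bandeira, J. Cahill, D. G. Mixon, A. A. Nelson. Saving phase: injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.* 37 (2014).

[3] Y. Bartal, N. Linial, M. Mendel, A. Naor. On metric Ramsey-type phenomena. *Ann. of Math.* 162 (2005).

[4] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

[5] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22 (2022).

[6] I. Dinur, S. Evra, R. Livne, A. Lubotzky, S. Mozes. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022.

[7] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

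[8] P. Erdős, A. Hajnal. On chromatic graphs (in Hungarian). *Mat. Lapok* 18 (1967).

[9] N. M. Gottschling, V. Antun, A. C. Hansen, B. Adcock. The troublesome kernel: on hallucinations, no free lunches and the accuracy-stability trade-off in inverse problems. *SIAM Rev.* 67 (2025); arXiv:2001.01258.

[10] N. M. Gottschling, P. Campodonico, V. Antun, A. C. Hansen. On the existence of optimal set-valued decoders and their accuracy bounds for ill-posed inverse problems. arXiv:2311.16898.

[11] N. M. Gottschling, J. Gawlikowski, M. Caprio. Deterministic bounds on accuracy and stability of metric-space regression and classification. arXiv:2610.22564.

[12] M. Gromov, V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105 (1983).

[13] D. Iagaru, N. M. Gottschling, A. C. Hansen, J. Garnier. On hallucinations in inverse problems: fundamental limits and provable assessment methods. arXiv:2605.13146.

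[14] H. Jiang, J.-H. Ahn, X. Wang. Lipschitz learning for signal recovery. arXiv:1910.02142.

[15] D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM* 45 (1998).

[16] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334 (2006).

[17] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

[18] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9 (2007).

[19] G. Ohayon, T. Adrai, M. Elad, T. Michaeli. Reasons for the superiority of stochastic estimators over deterministic ones: robustness, consistency and perceptual quality. *ICML*, 2023.

[20] G. Ohayon, T. Michaeli, M. Elad. The perception-robustness tradeoff in deterministic image restoration. *ICML*, 2024.

[21] P. Panteleev, G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022.

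[22] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[23] C. Shangguan, I. Tamo. Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *STOC*, 2020.

[24] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[25] Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* 58 (2012).
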